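# THE VARIATIONAL SPECTRUM OF A PROX-REGULAR FUNCTION: BANDS, AUTOMATIC LIPSCHITZ STABILITY, AND MOREAU ENVELOPES PAST THE POLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational modulus of convexity of a prox-regular function $f$ on $\mathbb R^n$ behaves like a least eigenvalue. We describe the rest of the spectrum, whose finite points are the numbers $s$ for which the attentively localized mapping $\partial f-s\mathrm I$ is not strongly metrically regular. It is a union of at most $n$ closed intervals, it starts at the modulus, and its endpoints are extreme values of the ordered eigenvalues of the quadratic bundle. Off the spectrum, the Lipschitz modulus of the localized inverse is exactly the reciprocal of the distance to the spectrum. For all but at most $2n$ values of $s$, local injectivity alone implies Lipschitz invertibility. The proof is topological and gives a parallel theorem for functions that are merely $C^1$. Moreau envelopes transform the whole spectrum by a rational law, which extends beyond its pole to stationary envelopes wherever the localized resolvent is single-valued and Lipschitz.

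**Key words.** Prox-regularity, variational modulus of convexity, Moreau envelope, strong metric regularity, quadratic bundle, Morse index, nonlinear spectral theory.

**AMS subject classifications.** 49J52; 49J53; 47J10; 58E05; 90C31.

## 1. Introduction.

Moreau envelopes and proximal methods rest on adding a multiple of the squared norm to a function. For a $C^2$ function $f$ on $\mathbb R^n$, the Hessian describes the local effect of this operation. The stationary points of

$$x\mapsto f(x)-\tfrac s2\|x\|^2-\langle w,x\rangle \tag{1.1}$$

near $\bar x$ are unique and Lipschitz in $w$, for $w$ near $\nabla f(\bar x)-s\bar x$, exactly when $s$ is not an eigenvalue of $\nabla^2f(\bar x)$. Their Lipschitz modulus is the reciprocal of the distance from $s$ to the eigenvalues.

When $f$ is only prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$, the bottom of this picture is well understood. The least eigenvalue is replaced by the variational modulus of convexity $m=\operatorname{cnv}f(\bar x\,|\,\bar v)$ [8, 19], which governs tilt stability [11, 16]. Adly and Rockafellar [1] proved that, for small $\lambda>0$, the Moreau envelope

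$$e_\lambda f(y)=\inf_x\Big\{f(x)+\tfrac1{2\lambda}\|x-y\|^2\Big\}$$

has modulus $m/(1+\lambda m)$ at $x_\lambda=\bar x+\lambda\bar v$.

We ask what lies above $m$, where the stationary points of (1.1) need not be minimizers. Let $T$ be an $f$-attentive localization of $\partial f$ at $(\bar x,\bar v)$. The *variational spectrum* $\Sigma$ consists of the real $s$ for which $(T-s\mathrm I)^{-1}$ has no single-valued Lipschitz localization, together with $\infty$ if $T$ itself has none. The definition alone gives little structure: for monotone Lipschitz mappings of the plane, the corresponding set can be a Cantor set (Section 4.3).

**Main contribution.** For $f$ proper, lower semicontinuous (lsc), prox-bounded, and prox-regular at $\bar x$ for $\bar v$, we prove the following in Theorems 3.7 and 3.8.

(i) $\Sigma$ is a union of at most $n$ closed intervals of $(-\infty,\infty]$, and $\min\Sigma=m$. The endpoints are among the minima and maxima of the $n$ ordered eigenvalues over the quadratic bundle.

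(ii) For real $s\notin\Sigma$, the localized inverse of $T-s\mathrm I$ has Lipschitz modulus exactly $1/\operatorname{dist}(s,\Sigma)$.

(iii) The real $s$ for which $T-s\mathrm I$ is merely locally injective form at most $n+1$ intervals. With at most $2n$ exceptions, they lie outside $\Sigma$. Thus local uniqueness in (1.1) implies Lipschitz stability for all but $2n$ values of $s$.

The main step is a comparison of two shifts. Local injectivity of $T-s\mathrm I$ allows us to attach to $s$ a Morse index in $\{0,\dots,n\}$, and this index increases with $s$. If $a<b$ have the same index, then a potential relating the coordinates $v-ax$ and $v-bx$ is convex. In the Moreau chart this gives

$$\big\langle (v-v')-a(x-x'),\ (v-v')-b(x-x')\big\rangle\ge0 \tag{1.2}$$

for all nearby pairs in the graph. For a symmetric matrix, (1.2) is the inequality behind the Temple–Kato bounds [10]. Here it does for saddle points what monotonicity does in Minty's theorem [14]. Its proof uses no second derivatives, so it applies to every $C^1$ function (Theorem 3.5 and Corollary 3.6).

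Several earlier results are close. Kojima [12] related stability of stationary points in nonlinear programming to an index. Kummer [13] characterized Lipschitz invertibility by injectivity of the strict graphical derivative, which tests one value of $s$ at a time. Ouyang and Milzarek [15] give a criterion for passing from metric to strong metric regularity for definable prox-regular functions. Spectra of general Lipschitz operators are treated in [2].

The closest work in method is that of Guerra and Tione [9]. They use critical groups to prove that the Hessian of a $C^{1,1}$ function has locally constant index if its determinant is uniformly positive or uniformly negative. We borrow this use of critical groups, notably for the constancy statement in Lemma 3.3 and the converse in Theorem 3.8(b). The implication from index zero to convexity goes back to Ball [3]. The comparison (1.2) between different shifts, and its consequences (i)–(iii), appear to be new.

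**Computational interpretation.** The condition $1+\lambda m>0$ in [1] places $-1/\lambda$ below the spectrum. Localized resolvents are also single-valued and Lipschitz when $-1/\lambda$ lies in another component of the complement of $\Sigma$. There the attenuation law continues to hold, with a higher spectral edge in place of $m$.

**Organization of the paper.** Section 2 defines the spectrum and lists the tools. Section 3 proves the main theorems. Section 4 gives examples and shows that the statements are sharp. Section 5 treats resolvent parameters beyond the pole, and Section 6 concludes. Appendix A proves a lemma on Legendre transforms.

## 2. Second-Order and Topological Tools.

Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ is proper, lsc, prox-bounded, and prox-regular at $\bar x$ for $\bar v$. Prox-boundedness can always be arranged by adding the indicator of a small closed ball. For small $\varepsilon>0$, the graph of $T$ consists of the pairs $(x,v)\in\operatorname{gph}\partial f$ with $\|x-\bar x\|<\varepsilon$, $\|v-\bar v\|<\varepsilon$ and $f(x)<f(\bar x)+\varepsilon$. We put $\bar z=(\bar x,\bar v)$.

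For two points $z=(x,v)$ and $z'=(x',v')$ of a graph, we always write

$$p=x-x',\qquad q=v-v'.$$

An inequality holds *locally* if it holds for all $z,z'$ in some neighborhood of the base pair in the graph. The modulus $m\in(-\infty,\infty]$ is the supremum of the $s$ such that $\langle q,p\rangle\ge s\|p\|^2$ locally [19]. For a $C^1$ function $g$, the modulus $\operatorname{cnv}(g;\bar y)$ is therefore the supremum of the $s$ such that

$$g_s:=g-\tfrac s2\|\cdot\|^2$$

is convex near $\bar y$.

### 2.1. The Moreau chart.

For $\nu\ne0$, set

$$\Phi_\nu(x,v)=(x+\nu v,v),\qquad \mu_\nu(s)=\frac{s}{1+\nu s}.$$

We regard $\mu_\nu$ as a bijection of $\mathbb R\cup\{\infty\}$, with $\mu_\nu(\infty)=1/\nu$ and $\mu_\nu(-1/\nu)=\infty$.

By [1, Lemma 3.2, Theorem 3.4, Remark 3.5], every sufficiently small $\lambda>0$ has the following properties. The envelope $e_\lambda f$ is $C^{1,1}$ near $x_\lambda$. The map $\Phi_\lambda$ takes a neighborhood of $\bar z$ in $\operatorname{gph}T$ onto a neighborhood of $(x_\lambda,\bar v)$ in $\operatorname{gph}\nabla e_\lambda f$. Finally,

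$$m>-1/\lambda,\qquad \operatorname{cnv}(e_\lambda f;x_\lambda)=\mu_\lambda(m). \tag{2.1}$$

We fix such a $\lambda$. Note that $e_\lambda f-\frac1{2\lambda}\|\cdot\|^2$ is concave, being an infimum of affine functions.

### 2.2. The variational spectrum.

Let $\pi_s(x,v)=v-sx$ for $s\in\mathbb R$, and let $\pi_\infty(x,v)=x$. The next definition applies to $T$ and to any continuous single-valued mapping.

**Definition 2.1.** A number $s\in\mathbb R\cup\{\infty\}$ is a *uniqueness value* if $\pi_s$ is injective on a neighborhood of the base pair in the graph. It is *regular* if $\|z-z'\|\le C\|\pi_sz-\pi_sz'\|$ locally, for some $C$. The *spectrum* is the set of values that are not regular. We denote it by $\Sigma$ for $T$, and by $\Sigma(g)$ for a gradient $\nabla g$.

These graphs are locally homeomorphic to $\mathbb R^n$. By invariance of domain, a real $s$ is a uniqueness value exactly when $(T-s\mathrm I)^{-1}$ has a single-valued continuous localization. It is regular exactly when this localization is Lipschitz, which is strong metric regularity.

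For real $s$, define

$$\sigma(s)=\liminf_{z,z'\to\bar z,\ p\ne0}\frac{\|q-sp\|}{\|p\|},$$

with $\inf\emptyset=\infty$. Then $s$ is regular if and only if $\sigma(s)>0$, and $1/\sigma(s)$ is the Lipschitz modulus of the localized inverse. The triangle inequality gives

$$\sigma(s)\le\operatorname{dist}(s,\Sigma), \tag{2.2}$$

where $\infty$ is at infinite distance from every real number.

For real $s\ne-1/\nu$,

$$\pi_s=(1+\nu s)\,\pi_{\mu_\nu(s)}\circ\Phi_\nu. \tag{2.3}$$

For $s=-1/\nu$ and $s=\infty$, the maps $\pi_s$ and $\pi_{\mu_\nu(s)}\circ\Phi_\nu$ are again proportional. Hence $\Phi_\nu$ transforms uniqueness values, regular values and spectra by $\mu_\nu$.

### 2.3. Bands and gaps.

Let $\mathcal H$ be the nonempty compact set of limits of Hessians $\nabla^2e_\lambda f(y)$ as $y\to x_\lambda$ through points of differentiability of $\nabla e_\lambda f$. The subspaces $\Phi_\lambda^{-1}(\operatorname{gph}A)$, $A\in\mathcal H$, are the limiting tangent spaces of $\operatorname{gph}T$, so they do not depend on $\lambda$. They correspond to the generalized quadratic forms in the *quadratic bundle* of $f$ [8, 18].

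The eigenvalues of such a form are $\mu_\lambda^{-1}(\operatorname{eig}_kA)\in(-\infty,\infty]$, where $\operatorname{eig}_1A\le\dots\le\operatorname{eig}_nA\le1/\lambda$. Define

$$\alpha_k=\min_{A\in\mathcal H}\mu_\lambda^{-1}(\operatorname{eig}_kA),\qquad \beta_k=\max_{A\in\mathcal H}\mu_\lambda^{-1}(\operatorname{eig}_kA).$$

Both sequences are nondecreasing, and $\alpha_1=m$ by (2.1). We call $[\alpha_k,\beta_k]$ the $k$-th *band*. With $\beta_0=-\infty$ and $\alpha_{n+1}=\infty$, the real numbers outside the bands form the *gaps*

$$G_j=(\beta_j,\alpha_{j+1}),\qquad j=0,\dots,n,$$

some of which may be empty.

### 2.4. Critical groups.

Let $y$ be an isolated critical point of a $C^1$ function $h$ on an open subset of $\mathbb R^N$, and let $L=\{h\le h(y)\}$. The *critical groups* are

$$C_k(h,y)=H_k(L,L\setminus\{y\};\mathbb Q).$$

They depend only on $h$ near $y$, vanish for $k<0$, and are unchanged by linear changes of variables. We write $\mathbb Q[j]$ for the graded vector space that is $\mathbb Q$ in degree $j$ and zero elsewhere. We use five standard facts.

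**(C1)** If $t\mapsto h_t$ is continuous from $[0,1]$ into $C^1(\overline B)$, and the center $y$ of the ball $B$ is the only critical point of each $h_t$ in $\overline B$, then $C_*(h_0,y)\cong C_*(h_1,y)$ [6; 9, Cor. 4.10].

**(C2)** The critical groups of a separable sum $h_1(x)+h_2(w)$ are the graded tensor product of those of the summands [4, Ch. I, §5].

**(C3)** $C_0(h,y)\ne0$ if and only if $y$ is a local minimizer. If $\nabla h$ is differentiable at $y$, with a nonsingular derivative having $j$ negative eigenvalues, then $C_*(h,y)\cong\mathbb Q[j]$ [9].

**(C4)** Let $h\in C^1(\mathbb R^N)$ be coercive, and write $h^a=\{h\le a\}$. If $[a,b]$ contains no critical value, then $h^a$ is a deformation retract of $h^b$. If $h^{-1}[a,b]$ contains exactly one critical point $y$, and $a<h(y)<b$, then $H_*(h^b,h^a)\cong C_*(h,y)$ [4, Ch. I, §§3–4].

**(C5)** The total dimension of $C_*(h,y)$ is finite, and $\sum_k(-1)^k\dim C_k(h,y)$ is the local Brouwer degree of $\nabla h$ at $y$ [5].

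When $y$ is isolated in its fiber $(\nabla h)^{-1}(\nabla h(y))$, we abbreviate

$$C_*[h,y]:=C_*\big(h-\langle\nabla h(y),\cdot\rangle,\ y\big).$$

## 3. The spectral theorem via a comparison of two shifts.

### 3.1. The index of an injective gradient.

In this subsection, $h$ is a $C^1$ function on a connected open set $U\subset\mathbb R^n$, and $\nabla h$ is injective. By invariance of domain, $W=\nabla h(U)$ is open and $X=(\nabla h)^{-1}$ is continuous on $W$.

**Lemma 3.1** (Legendre transform). *The function $h^\bullet(w)=\langle w,X(w)\rangle-h(X(w))$ is $C^1$ on $W$, with $\nabla h^\bullet=X$.*

Since $h$ need not be convex and $X$ need not be Lipschitz, this requires an argument. It is given in Appendix A.

The next lemma separates the variables in a generating function. It is a local $C^1$ form of the stabilization familiar from symplectic topology [21].

**Lemma 3.2** (Splitting). *Suppose that $0\in U$ and $\nabla h(0)=0$. Let $\psi$ be $C^1$ near $0$, and suppose that $0$ is an isolated critical point of $\psi-h^\bullet$. Then the origin is an isolated critical point of*

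$$S(x,w)=h(x)-\langle w,x\rangle+\psi(w),$$

*and $C_*(S,0)\cong C_*(h,0)\otimes C_*(\psi-h^\bullet,0)$.*

*Proof.* For $t\in[0,1]$, put

$$S_t(x,w)=h(x)-t\langle w,x\rangle+h^\bullet(tw)+(\psi-h^\bullet)(w).$$

By Lemma 3.1, this is a continuous family of $C^1$ functions on a small closed ball, and

$$\nabla_xS_t=\nabla h(x)-tw,\qquad \nabla_wS_t=t\,(X(tw)-x)+\nabla(\psi-h^\bullet)(w).$$

At a critical point, the first expression gives $x=X(tw)$. The second then gives $w=0$, and hence $x=0$. So (C1) applies. We have $S_1=S$, while $S_0$ is, up to a constant, the separable sum of $h$ and $\psi-h^\bullet$. Now apply (C2). ∎

**Lemma 3.3** (Index). *There is $j\in\{0,\dots,n\}$ such that $C_*[h,y]\cong\mathbb Q[j]$ for every $y\in U$. We write $j=\operatorname{ind}h$. If $j=0$, then $h$ is convex on every convex subset of $U$.*

*Proof.* After a translation and a tilt, take $y=0$ and $\nabla h(0)=0$. Lemma 3.2 applies with $\psi=0$, because $X$ vanishes only at $0$.

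The functions $t\,h(x)-\langle w,x\rangle$, $t\in[0,1]$, have the origin as their only critical point. For $t=0$ we get a nondegenerate quadratic form with $n$ negative eigenvalues. By (C1), (C3) and Lemma 3.2,

$$C_*(h,0)\otimes C_*(-h^\bullet,0)\cong\mathbb Q[n].$$

Both factors therefore have total dimension one, and their degrees are nonnegative with sum $n$.

Applying (C1) to the functions $x\mapsto h(y+x)-\langle\nabla h(y),x\rangle$ shows that the degree is locally constant in $y$. It is thus constant on $U$.

Suppose that $j=0$. By (C3), the tangent plane of $h$ at each point lies below $h$ near that point. If $h$ were not convex on a segment, then on some subsegment $h$ minus an affine function would vanish at the endpoints and have a positive maximum. At the last maximizer its derivative is zero. That point is then also a local minimizer, so it is not the last maximizer, a contradiction. ∎

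**Lemma 3.4** (Two shifts). *Let $\tau>0$ and $h_\tau=h-\frac\tau2\|\cdot\|^2$.*

(a) *If $y$ is isolated in its fiber for $\nabla h_\tau$, then $C_k[h_\tau,y]=0$ for all $k<\operatorname{ind}h$.*

(b) *If $\nabla h_\tau$ is injective on $U$, then $\operatorname{ind}h_\tau\ge\operatorname{ind}h$. In the case of equality,*

$$\langle\nabla h(x)-\nabla h(x'),\ \nabla h_\tau(x)-\nabla h_\tau(x')\rangle\ge0$$

*whenever the segment from $\nabla h(x)$ to $\nabla h(x')$ lies in $W$.*

*Proof.* Let $j=\operatorname{ind}h$ and $\theta(w)=\frac1{2\tau}\|w\|^2-h^\bullet(w)$. By Lemma 3.1,

$$\tau\nabla\theta(\nabla h(x))=\nabla h_\tau(x). \tag{3.1}$$

If $y$ is isolated in its fiber for $\nabla h_\tau$, then by (3.1), $w_0=\nabla h(y)$ is isolated in its fiber for $\nabla\theta$. We claim that

$$C_k[h_\tau,y]\cong C_{k-j}[\theta,w_0]. \tag{3.2}$$

Replacing $h$ by $h(y+\cdot)-\langle w_0,\cdot\rangle$ replaces $\nabla\theta$ by $\nabla\theta(w_0+\cdot)-\nabla\theta(w_0)$. We may therefore assume that $y=w_0=0$. Take $\psi=\frac1{2\tau}\|\cdot\|^2$ in Lemma 3.2, so that $C_k(S,0)\cong C_{k-j}(\theta,0)$. On the other hand,

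$$S(x,w)=h_\tau(x)+\tfrac1{2\tau}\|w-\tau x\|^2.$$

A linear change of variables, with (C2) and (C3), gives $C_k(S,0)\cong C_k(h_\tau,0)$. This proves (3.2), and with it (a) and the inequality between the indices.

If $\nabla h_\tau$ is injective, so is $\nabla\theta$, and (3.2) says that $\operatorname{ind}\theta=\operatorname{ind}h_\tau-j$. When this is zero, Lemma 3.3 makes $\theta$ convex on segments in $W$. By (3.1), monotonicity of $\nabla\theta$ is the asserted inequality. ∎

### 3.2. Uniqueness implies Lipschitz stability.

**Theorem 3.5** (Continuously differentiable functions). *Let $g$ be $C^1$ near $\bar y\in\mathbb R^n$. Let $I_j$ be the set of real uniqueness values $s$ of $\nabla g$ at $\bar y$ for which $g_s$ has index $j$ near $\bar y$.*

(a) *The sets $I_0,\dots,I_n$ partition the real uniqueness values. They are intervals, possibly empty or reduced to a point, and they occur in increasing order.*

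(b) *If $a<b$ lie in the same $I_j$, then $\langle q-ap,q-bp\rangle\ge0$ locally.*

(c) *$\mathbb R\setminus\Sigma(g)=\bigcup_j\operatorname{int}I_j$, and $\sigma(s)=\operatorname{dist}(s,\Sigma(g))$ for every real $s$.*

(d) *$\sup I_0=\operatorname{cnv}(g;\bar y)$, and $I_0$ contains every smaller real number.*

*Proof.* Let $a<b$ be uniqueness values. Apply Lemma 3.4(b), with $h=g_a$ and $\tau=b-a$, on a ball about $\bar y$ where both gradients are injective. This shows that the index is nondecreasing. Since $W$ contains a ball about $\nabla g_a(\bar y)$, it also proves (b).

With $c=(a+b)/2$ and $\delta=(b-a)/2$, the inequality in (b) reads

$$\|q-cp\|\ge\delta\|p\|. \tag{3.3}$$

For $s\in(a,b)$ it follows that $\|q-sp\|\ge(\delta-|s-c|)\|p\|$. So $s$ is regular, and its index is $j$ by monotonicity. This proves (a) and shows that $\operatorname{int}I_j$ consists of regular values.

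Conversely, suppose that $\|q-sp\|\ge\delta\|p\|$ locally, with $\delta>0$. Then the maps $\nabla g_{s'}$ with $|s'-s|<\delta$ are injective on a common ball, and (C1) shows that they have the same index. Thus $s$ is interior to some $I_j$.

If $0<\delta<\operatorname{dist}(s,\Sigma(g))$, the connected set $[s-\delta,s+\delta]$ lies in one of the disjoint open sets $\operatorname{int}I_j$. Then (3.3) gives $\sigma(s)\ge\delta$. Together with (2.2), this proves (c).

For $s<\operatorname{cnv}(g;\bar y)$, the function $g_s$ is strongly convex near $\bar y$, so $s\in I_0$. For $s\in I_0$, it is convex near $\bar y$ by Lemma 3.3. This proves (d). ∎

In particular, if a $C^1$ function has $n+2$ real uniqueness values at a point, then it has an interval of regular values, and the graph of its gradient is locally a Lipschitz manifold. There is also a global form.

**Corollary 3.6.** *Let $g\in C^1(\mathbb R^n)$. The set of $s$ for which $\nabla g-s\mathrm I$ is a bijection of $\mathbb R^n$ is the union of disjoint intervals $J_0,\dots,J_n$, some possibly empty. For $s\in\operatorname{int}J_j$, the inverse is globally Lipschitz with best constant $1/\operatorname{dist}(s,\mathbb R\setminus J_j)$.*

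*Proof.* Sort the values of $s$ by index. Now $W=\mathbb R^n$, so (3.3) holds globally whenever $a,b\in J_j$. A continuous self-map of $\mathbb R^n$ that expands distances by a fixed positive factor is injective and has closed and open range, so it is a bijection. With this observation, the proofs of Theorem 3.5(a) and (c) apply globally. ∎

**Theorem 3.7** (Spectral theorem for prox-regular functions). *Let $f$ be proper, lsc, prox-bounded, and prox-regular at $\bar x$ for $\bar v$.*

(a) *$\Sigma$ is a union of at most $n$ closed intervals of $(-\infty,\infty]$, and $\min\Sigma=m$.*

(b) *$\sigma(s)=\operatorname{dist}(s,\Sigma)$ for every real $s$.*

(c) *The real uniqueness values of $T$ form at most $n+1$ intervals, and at most $2n$ of these values belong to $\Sigma$.*

*Proof.* Apply Theorem 3.5 to $g=e_\lambda f$ at $x_\lambda$. By (2.1), $I_0$ is a half-line with supremum $\mu_\lambda(m)$. For $a>1/\lambda$, the function $g_a$ is strongly concave. It has index $n$, as (C3) shows at any point of differentiability of its gradient. Thus $I_n\supset(1/\lambda,\infty)$. The value $\infty$ is regular because $\nabla g$ is Lipschitz.

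Consequently, $\Sigma(g)$ is a compact subset of $[\mu_\lambda(m),1/\lambda]$ containing $\mu_\lambda(m)$. Its complement in $\mathbb R$ consists of two half-lines and at most $n-1$ other open intervals. Since $\Sigma=\mu_\lambda^{-1}(\Sigma(g))$, this proves (a).

The map $\mu_\lambda$ is an increasing homeomorphism of $(-1/\lambda,\infty)$ onto $(-\infty,1/\lambda)$, and all $s\le-1/\lambda$ are regular. The intervals $I_j$ therefore pull back to at most $n+1$ intervals, whose interiors are regular. The first is unbounded below, and the last is empty or unbounded above. They have at most $2n$ finite endpoints, which proves (c).

For (b), we need only reverse (2.2). If $s<s'<m$, then $\langle q,p\rangle\ge s'\|p\|^2$ locally, so $\sigma(s)\ge s'-s$. This settles the case $s<m$.

Otherwise, let $0<\delta<\operatorname{dist}(s,\Sigma)$. Then $s-\delta>m>-1/\lambda$, and the numbers $\mu_\lambda(s\pm\delta)$ lie in one interval $I_j$. The factors $1+\lambda(s\pm\delta)$ in (2.3) are positive. Theorem 3.5(b) therefore gives, locally on $\operatorname{gph}T$,

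$$\langle q-(s-\delta)p,\ q-(s+\delta)p\rangle\ge0.$$

Hence $\sigma(s)\ge\delta$. ∎

### 3.3. Locating the spectrum from the quadratic bundle.

We use two classical results on continuous maps from a ball of $\mathbb R^n$ into $\mathbb R^n$. Such a map is *discrete* if its fibers consist of isolated points. Both results are elementary for $n=1$.

**(R)** A Lipschitz map whose Jacobian determinant has constant sign and is bounded away from zero, almost everywhere, is open and discrete (Reshetnyak; see [17, Ch. I]).

**(V)** For an open discrete map, the set of points of local injectivity is connected, and it consists of the points of local degree $\pm1$ (Chernavskii and Väisälä; see [20] and [17, Ch. I]).

**Theorem 3.8** (Bands). *Let $f$ be as in Theorem 3.7, and let $s$ be real.*

(a) *If $s$ is a uniqueness value, then $\beta_j\le s\le\alpha_{j+1}$ for some $j$.*

(b) *The number $s$ lies in a gap if and only if $T-s\mathrm I$ is metrically regular around $(\bar x,\bar v-s\bar x)$ and $\pi_s$ has finite fibers on some neighborhood of $\bar z$ in $\operatorname{gph}T$.*

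(c) *Each nonempty gap $G_j$ has an integer multiplicity $d_j\ge1$ with the following property. For $s\in G_j$, there are arbitrarily small neighborhoods of $\bar z$ in $\operatorname{gph}T$ in which the equation $v-sx=w$ has between $1$ and $d_j$ solutions for every $w$ near $\bar v-s\bar x$, and exactly $d_j$ for almost every such $w$. The outer gaps $G_0$ and $G_n$ have multiplicity one when nonempty, and*

$$\Sigma=\bigcup_{k=1}^n[\alpha_k,\beta_k]\ \cup\bigcup_{j:\ d_j\ge2}G_j. \tag{3.4}$$

*Proof.* Values $s\le-1/\lambda$ are regular and lie in $G_0$, so assume $s>-1/\lambda$. Put $g=e_\lambda f$, $a=\mu_\lambda(s)$ and $F=\nabla g_a$. The coordinate $y=x+\lambda v$ is bi-Lipschitz on $\operatorname{gph}T$ near $\bar z$, and $\pi_s=(1+\lambda s)F(y)$. Metric regularity of $T-s\mathrm I$ and of $F$ both mean that $\pi_s$ is open at a linear rate on the graph. We may therefore work with $F$.

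*Step 1: uniqueness values.* Suppose that $a\in I_j$, with $F$ injective on a ball $B$ about $x_\lambda$. Let $A=\nabla^2g(y)$ exist at some $y\in B$, and let $b>a$ not be an eigenvalue of $A$. By (C3) and Lemma 3.4(a), $A$ has at least $j$ eigenvalues below $b$. Letting $b\downarrow a$ gives $\operatorname{eig}_jA\le a$ if $j\ge1$.

The set $F(B)$ is open and $F$ is Lipschitz, so the area formula provides a point where $\nabla F$ is nonsingular. By (C3) at that point, $\operatorname{ind}(-g_a)=n-j$. The preceding argument, applied to $-g$ and $-a$, gives $\operatorname{eig}_{j+1}A\ge a$ if $j<n$.

Passing to limits proves (a). The argument holds for every $a\in I_j$. Hence the interior of $I_j$ avoids the bands of $g$, and all bands of $f$ are contained in $\Sigma$.

*Step 2: metric regularity in a gap.* Let $s\in G_j$. On a ball $B$ about $x_\lambda$, every Jacobian of $F$ has $j$ negative eigenvalues and least singular value at least some $\delta>0$. By (R), $F+E$ is open and discrete on $B$ whenever $E$ is Lipschitz with constant at most $\delta/2$.

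Take $y_0$ near $x_\lambda$ and $w$ near $F(x_\lambda)$. Let $y_1$ minimize $\|F(y)-w\|+\frac\delta3\|y-y_0\|$ over $\overline B$. Then

$$\|y_1-y_0\|\le\tfrac3\delta\|F(y_0)-w\|, \tag{3.5}$$

so $y_1\in B$. Suppose that $F(y_1)\ne w$, and let $e$ be the unit vector in the direction of $F(y_1)-w$. Minimality gives

$$\|F(y)-w\|\ge\|F(y_1)-w\|-\tfrac\delta3\|y-y_1\|.$$

Since $F$ is Lipschitz and the norm is differentiable away from zero,

$$\langle e,F(y)-F(y_1)\rangle+\tfrac\delta2\|y-y_1\|\ge0\quad\text{near }y_1.$$

Thus $F+\frac\delta2\|\cdot-y_1\|e$ is not open at $y_1$, a contradiction. So $F(y_1)=w$, and (3.5) is metric regularity. Discreteness makes the fibers finite on a smaller closed ball. This proves one implication in (b).

*Step 3: multiplicity.* Since $x_\lambda$ is isolated in its fiber, (3.5) gives

$$\|F(y)-F(x_\lambda)\|\ge\tfrac\delta3\|y-x_\lambda\|\quad\text{near }x_\lambda.$$

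By homotopy invariance, the local degree of $\nabla g_a$ at $x_\lambda$ is locally constant in $a$, hence constant on the gap. Let $d_j$ be its absolute value.

Fix a small ball $B'$ about $x_\lambda$. For almost every $w$ near $F(x_\lambda)$, all preimages of $w$ in $B'$ are points of differentiability, because Lipschitz maps preserve null sets. Each contributes $(-1)^j$ to the degree, so there are exactly $d_j$ of them. Openness implies that every nearby $w$ has at least one preimage. It also implies that there are at most $d_j$, since $d_j+1$ distinct preimages would persist under small changes of $w$.

If $d_j=1$, then $F$ is locally injective and metrically regular, so $s$ is regular. If $d_j\ge2$, then $s$ is not a uniqueness value. For $j=0$ or $j=n$, the function $g_a$ is strongly convex or strongly concave, so $d_j=1$.

Finally, if $\beta_n<\infty$, then $g_{1/\lambda}$ is strongly concave near $x_\lambda$, so $\infty\notin\Sigma$. Together with Step 1, this proves (c).

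*Step 4: the converse in* (b). Suppose that $F$ is metrically regular and discrete on a ball about $x_\lambda$. Metric regularity bounds the inverses of all its Jacobians uniformly. In particular, each point of differentiability has local degree $\pm1$, and by (V) it belongs to the connected set where $F$ is locally injective. By Lemma 3.3, the index is constant on that set, say equal to $j$. By (C3) and the uniform bound, $A-a\mathrm I$ is nonsingular with $j$ negative eigenvalues for every $A\in\mathcal H$. Hence $s\in G_j$. ∎

*Remark* 3.9. Part (a) is an intermediate value theorem. If $\alpha_k<s<\beta_k$, then there are distinct pairs in $\operatorname{gph}T$, arbitrarily near $\bar z$, with $v-v'=s(x-x')$ exactly. This holds even when $s$ is not an eigenvalue of any form in the bundle.

## 4. Worked-out examples: bands, filled gaps, and the role of the potential.

### 4.1. Every system of bands occurs.

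Let $(\alpha_k)$ and $(\beta_k)$ be nondecreasing sequences in $(-\infty,\infty]$ with $\alpha_k\le\beta_k$. With the convention $\infty\cdot0=0$, consider

$$f(x)=\tfrac12\sum_{k=1}^n\Big(\alpha_k\max\{x_k,0\}^2+\beta_k\min\{x_k,0\}^2\Big)$$

at the pair $(0,0)$. Adding a quadratic makes $f$ convex, so $f$ is prox-regular. The forms in its bundle are diagonal, with $k$-th entry $\alpha_k$ or $\beta_k$. Its bands are therefore the prescribed ones. The secant slopes in the $k$-th coordinate fill $[\alpha_k,\beta_k]$, so $\Sigma=\bigcup_k[\alpha_k,\beta_k]$.

With Theorem 3.7(a), this shows that the spectra of prox-regular functions on $\mathbb R^n$ are *exactly* the nonempty unions of at most $n$ compact intervals of $(-\infty,\infty]$.

### 4.2. Two functions with the same bundle and different spectra.

In polar coordinates on $\mathbb R^2$, let $f=r^2\cos3\vartheta$, a $C^{1,1}$ function. Its Hessian $A(\vartheta)$ does not depend on $r$. In the polar frame it is

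$$\begin{pmatrix}2\cos3\vartheta&-3\sin3\vartheta\\-3\sin3\vartheta&-7\cos3\vartheta\end{pmatrix},$$

with eigenvalues $\frac12\big(-5c\pm\sqrt{45c^2+36}\big)$, where $c=\cos3\vartheta$. The bands at the origin are $[-7,-2]$ and $[2,7]$. In complex notation,

$$\nabla f=re^{i\vartheta}(2\cos3\vartheta-3i\sin3\vartheta),$$

which has winding number $-2$. Thus $d_1=2$, and $\Sigma=[-7,7]$ by (3.4).

For the second function, put $\ell(x)=\log\log(1/\|x\|)$. Let $M$ be a bounded matrix function with Lipschitz constant $K$, and set $F(x)=M(\ell(x))x$ and $F(0)=0$. For small $0<\|x'\|\le\|x\|$, we have $\ell(x')-\ell(x)\le e^{-\ell(x)}\log(\|x\|/\|x'\|)$. Consequently,

$$\|F(x)-F(x')-M(\ell(x))(x-x')\|\le Ke^{-\ell(x)}\|x-x'\|. \tag{4.1}$$

This also holds for $x'=0$.

Now let $\tilde f(x)=\frac12\langle A(\ell(x))x,x\rangle$ near the origin. Its gradient differs from $A(\ell(x))x$ by a map whose derivative tends to zero at the origin. Hence $\tilde f$ has the same limiting Hessians $A(\vartheta)$ as $f$. By (4.1), however, its spectrum consists only of their eigenvalues:

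$$\Sigma(\tilde f)=[-7,-2]\cup[2,7].$$

So the multiplicities in (3.4) cannot be read from the bundle. Moreover, $A(\vartheta+\pi)=-A(\vartheta)$, so the Clarke generalized Hessian of $\tilde f$ contains the zero matrix although $0$ is regular.

### 4.3. Monotonicity does not suffice.

Let $C\subset[1,2]$ be any nonempty compact set. Identify $\mathbb R^2$ with $\mathbb C$, put $\xi(t)=\frac32+\frac12\sin t$, and define

$$M(t)=\xi(t)+i\Big(\operatorname{dist}(\xi(t),C)+\frac1t\Big),\qquad F(x)=M(\ell(x))\,x.$$

By (4.1), $F$ is Lipschitz and strongly monotone near $0$. Its spectrum consists of the real cluster values of $M(t)$ as $t\to\infty$, so it equals $C$.

On the other hand, $|M(t)-s|\ge1/t>Ke^{-t}$ for all real $s$ and all large $t$. By (4.1), every real $s$ is a uniqueness value. Taking $C$ to be a Cantor set shows that Theorem 3.7(a) and (c) both fail without a potential.

## 5. Admissible parameters beyond the pole.

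### 5.1. Continuation of the attenuation law.

For $\nu\ne0$, the resolvent $(\mathrm I+\nu T)^{-1}$ has a single-valued continuous localization $R_\nu$ at $x_\nu=\bar x+\nu\bar v$ for $\bar x$ exactly when $-1/\nu$ is a uniqueness value. By Theorem 3.7, the positive parameters with this property form at most $n+1$ intervals. For all but $2n$ of them, $R_\nu$ is automatically Lipschitz.

The point $R_\nu(y)$ is a stationary point of the proximal subproblem, though not necessarily a minimizer. It defines the *stationary envelope*

$$E_\nu f(y)=f(R_\nu(y))+\tfrac1{2\nu}\|y-R_\nu(y)\|^2,$$

which agrees with $e_\nu f$ near $x_\nu$ for small $\nu>0$.

**Proposition 5.1.** *Let $f$ be as in Theorem 3.7, and let $\nu\ne0$ with $-1/\nu\notin\Sigma$. Then $E_\nu f$ is $C^{1,1}$ near $x_\nu$, and*

$$\Sigma(E_\nu f)=\mu_\nu(\Sigma),\qquad \operatorname{lip}R_\nu(x_\nu)=\max_{s\in\Sigma}\frac1{|1+\nu s|}.$$

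*If $-1/\nu\in G_j$ with $j<n$, then*

$$\operatorname{cnv}(E_\nu f;x_\nu)=\frac{\alpha_{j+1}}{1+\nu\alpha_{j+1}}, \tag{5.1}$$

*where the right side is $1/\nu$ if $\alpha_{j+1}=\infty$.*

*Proof.* The prox-regularity inequality, applied at both $z$ and $z'$, gives

$$f(x)-f(x')=\langle v',p\rangle+O(\|p\|^2+\|q\|^2).$$

Put $y=x+\nu v$ and $y'=x'+\nu v'$. Since $-1/\nu$ is regular, $\|p\|+\|q\|=O(\|y-y'\|)$. As $E_\nu f(y)=f(x)+\frac\nu2\|v\|^2$, we obtain

$$E_\nu f(y)-E_\nu f(y')=\langle v',y-y'\rangle+O(\|y-y'\|^2).$$

Thus $\nabla E_\nu f$ is Lipschitz, and its graph is locally $\Phi_\nu(\operatorname{gph}T)$. The spectral identity follows from Section 2.2, and the formula for $\operatorname{lip}R_\nu$ from Theorem 3.7(b).

By Theorem 3.5, the modulus of $E_\nu f$ is the least element of its spectrum. Now

$$\mu_\nu(s)=\frac1\nu-\frac1{\nu^2(s+1/\nu)}.$$

This is increasing and at most $1/\nu$ for $s>-1/\nu$, and it exceeds $1/\nu$ for $s<-1/\nu$. Its minimum over $\Sigma$ is therefore attained at the first spectral point to the right of $-1/\nu$, which is $\alpha_{j+1}$. ∎

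For $j=0$ and small $\nu>0$, formula (5.1) is the law of [1]. In each other gap $G_j$, $j<n$, of multiplicity one, the same recovery map $c\mapsto c/(1-\nu c)$ returns the next spectral edge.

### 5.2. What a proximal secant measures.

Two evaluations of the ordinary proximal mapping at points $y,y'$ near $x_\lambda$ give a secant of $\operatorname{gph}T$:

$$p=P_\lambda f(y)-P_\lambda f(y'),\qquad q=(y-y'-p)/\lambda.$$

When $p\ne0$, form the quotient $\hat s=\langle q,p\rangle/\|p\|^2$ and the residual $\hat\rho=\|q-\hat sp\|/\|p\|$. If $(s,\rho)$ is a finite cluster value of $(\hat s,\hat\rho)$ as $y,y'\to x_\lambda$, then $\sigma(s)\le\rho$. Theorem 3.7(b) yields the enclosure

$$[s-\rho,s+\rho]\cap\Sigma\ne\emptyset.$$

No differentiability or strict complementarity is needed. The statement is asymptotic: it does not say how close to $x_\lambda$ the two points must be.

## 6. Conclusion.

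The variational modulus of convexity is the first edge of a spectrum with at most $n$ components. This spectrum gives the exact Lipschitz moduli of localized resolvents, and Moreau envelopes transport it by one rational law. Up to $2n$ exceptional values, it is determined by the purely qualitative question of local uniqueness. The underlying reason is that two injective shifts with the same Morse index are related by the gradient of a convex function.

Two questions are left open. We do not know whether the finiteness of fibers can be dropped from Theorem 3.8(b); dropping it would prove the conjecture of Drusvyatskiy, Mordukhovich and Nghia [7, Conj. 4.7]. We also do not know which multiplicities $d_1,\dots,d_{n-1}$ are compatible with given bands.

## Appendix A. Proof of Lemma 3.1.

Since $X$ is continuous, it suffices to show that $h^\bullet$ has derivative $X(w_0)$ at each $w_0\in W$. After translating $h$ and subtracting an affine function, we may take $w_0=0$, $X(0)=0$ and $h(0)=0$. We must show that $h^\bullet(w)=o(\|w\|)$.

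A continuous injective map has local degree $\pm1$. By (C5),

$$C_*(h,0)\ne0. \tag{A.1}$$

Write $B_r$ for the open ball of radius $r$ about the origin, and fix $r>0$ with $\overline B_{3r}\subset U$. We first make $h$ globally defined. Let $\zeta$ be a smooth cutoff equal to $1$ on $\overline B_r$ and supported in $B_{2r}$. Let $k$ be a smooth coercive function, and put

$$\hat h=\zeta h+(1-\zeta)k.$$

If $k$ is close enough to $h$ in $C^1(\overline B_{2r})$, then $\hat h$ has no critical point with $r\le\|x\|\le2r$. By Sard's theorem, we may add a small constant to $k$ so that $0$ is not one of its critical values. These form a closed set, since $k$ is coercive. Hence, for some $\epsilon>0$, the origin is the only critical point of $\hat h$ in $\hat h^{-1}[-\epsilon,\epsilon]$.

Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B_{r/2}$ and supported in $B_r$. For $w\ne0$, set

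$$u(x)=\hat h(x)-\eta(x)\langle w,x\rangle,\qquad \tau=r\|w\|.$$

Then $|u-\hat h|\le\tau$. For small $w$, we have $3\tau<\epsilon$, and the only critical point of $u$ in $\overline B_r$ is $X(w)\in B_{r/2}$. Its critical value is $-h^\bullet(w)$. All other critical values of $u$ lie outside $[-\epsilon,\epsilon]$.

Consider the inclusions of pairs of sublevel sets

$$(\hat h^{\tau},\hat h^{-3\tau})\subset(u^{2\tau},u^{-2\tau})\subset(\hat h^{3\tau},\hat h^{-\tau}).$$

The function $\hat h$ has no critical values in $[\tau,3\tau]$ or in $[-3\tau,-\tau]$. By (C4), the composite inclusion induces an isomorphism between two copies of $C_*(h,0)$. By (A.1), the middle pair has nonzero homology. Using (C4) again, $u$ has a critical value in $[-2\tau,2\tau]$, and this can only be $-h^\bullet(w)$. Thus

$$|h^\bullet(w)|\le2r\|w\|\quad\text{for all small }w.$$

Since $r$ can be taken arbitrarily small, the lemma follows. ∎
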